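\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\rb}{\mathbf{r}}
\newcommand{\Vb}{\mathbf{V}}
\newcommand{\pib}{\bm{\pi}}
\newcommand{\deltab}{\bm{\delta}^{x_0}}

\begin{document}

\title{Parametrizing all convergent algorithms\\ using one monotone function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An optimization algorithm can be learned without convergence constraints once the convergent algorithms are parametrized explicitly. Martin and Furieri showed that, for $\beta$-smooth non-convex objectives, the square-sum convergent algorithms are exactly those obtained by adding the output of an $\ell_2$-stable operator to gradient descent. We prove this theorem from the definition of smoothness, by differentiating one scalar function and summing the resulting inequality. The same inequality enlarges the range of stepsizes from $(0,1/\beta)$ to the optimal $(0,2/\beta)$, and gives a self-contained proof of their second theorem, on partial gradients. We also show that the operator must be allowed to depend on the objective, as it does in the original proof.
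\end{abstract}

\section{Introduction}

Training a model or computing a control action usually requires an iterative method for a problem
\begin{equation}
\min\nolimits_{x\in\R^d}\ f(x)\,,
\end{equation}
where $f$ is smooth and possibly non-convex. In learning to optimize (L2O), the method is itself fitted to sample problems \cite{andrychowicz}. Good performance on the samples does not imply convergence on a new objective, so one would like to search only among convergent methods, without excluding any of them.

Martin and Furieri \cite[Theorem~1]{mf} gave such a parametrization. Their proof has two parts. The first shows that gradient descent tolerates square-summable perturbations. It starts from the descent lemma, bounds two terms separately using Young's inequality, and tunes a free parameter to keep a coefficient positive. The second subtracts the gradient step from a given algorithm, and checks that adding it back recovers the algorithm by a joint induction on three pairs of closed-loop operators. This is the only proof of the theorem that we know of. Later parametrizations concern linearly convergent algorithms \cite{mmf} and Krasnosel'skii--Mann iterations \cite{mb}.

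The literature on inexact gradients contains a sharper one-step estimate than the one in \cite{mf}. It appears in Friedlander and Schmidt \cite[Eq.~(2.3)]{fs} and, with an additional term, in Li, Bao, Zhang and Richt\'arik \cite[Lemma~2]{page}. It is usually derived in two stages, by establishing the descent lemma and then rearranging squares. Our Lemma~\ref{le:step} is this estimate, and we claim no novelty for its statement.

\emph{Contributions:} We reduce \cite[Theorem~1]{mf} to one fact about arbitrary sequences: the steps and the gradients are both square-summable if and only if a single linear combination of them is. The one-step estimate needed for this fact compares the endpoint values of a monotone function, so one differentiation replaces both of the stages above. The complete proof consists of that differentiation, a telescoping sum, and the subtraction already used in \cite{mf}. It uses no Young inequality, auxiliary parameter, or induction on operators, and it relies on no cited result. We then reuse the estimate to reach all stepsizes below $2/\beta$, and to prove \cite[Theorem~2]{mf} without the convergence theorem of Bertsekas and Tsitsiklis \cite{bt}.

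\emph{Notation:} We write $|\cdot|$ for the Euclidean norm.\footnote{Any norm is allowed in \cite{mf}, but this adds no generality. Suppose that $\nabla f$ is $\beta$-Lipschitz in some norm. The gradient of a mollification of $f$ has the same property, so its Hessian has all eigenvalues in $[-\beta,\beta]$. Since the Hessian is symmetric, the mollified gradient is $\beta$-Lipschitz in the Euclidean norm, and so is its limit $\nabla f$. The remaining hypotheses and the conclusions of both theorems are unaffected by passing to an equivalent norm.} Bold lowercase letters denote sequences $\xb=(x_0,x_1,\ldots)$ in $\R^d$. We set $\norm{\xb}_N^2=\sum_{t<N}|x_t|^2$ and $\norm{\xb}=\sup_N\norm{\xb}_N$, and write $\xb\in\ell_2$ if $\norm{\xb}<\infty$. An operator on sequences is causal if its output at time $t$ depends only on its inputs up to time $t$. The set $\mathcal{L}_2$ consists of the causal operators that map $\ell_2$ into $\ell_2$. Finally, $\deltab=(x_0,0,0,\ldots)$.

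\section{Problem Formulation}

Fix $\beta>0$. Let $\mathcal{S}_\beta$ be the set of differentiable functions $f:\R^d\to\R$ that are bounded below and satisfy $|\nabla f(x)-\nabla f(y)|\le\beta|x-y|$ for all $x,y$. Given $f$ and $x_0$, an update rule $\pib$ generates the trajectory
\begin{equation}
\label{eq:dynamics}
x_{t+1}=x_t+\pi_t(f,x_t,\ldots,x_0)\,,\qquad t\ge0\,.
\end{equation}
For any sequence $\xb$, we denote its steps and gradients by
\[
u_t=x_{t+1}-x_t\,,\qquad g_t=\nabla f(x_t)\,.
\]

\begin{definition}[\cite{mf}]
A rule $\pib$ is \emph{convergent} for $f$, written $\pib\in\Gamma(f)$, if $u_t\to0$ and $g_t\to0$ from every $x_0$. It is \emph{square-sum convergent} for $f$, written $\pib\in\Sigma(f)$, if $\ub\in\ell_2$ and $\gb\in\ell_2$ from every $x_0$.
\end{definition}

Let $\mathcal{F}$ and $\mathcal{X}_0$ be distributions on $\mathcal{S}_\beta$ and $\R^d$. The design problem of \cite{mf} is
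\begin{equation}
\label{eq:constrained}
\begin{aligned}
\min_{\pib}\quad&\mathbb{E}_{f\sim\mathcal{F},\,x_0\sim\mathcal{X}_0}\left[\mathtt{MetaLoss}(f,\xb)\right]\\
\text{subject to}\quad&\eqref{eq:dynamics}\ \text{ and }\ \pib\in\Sigma(f)\ \text{ for all } f\in\mathcal{S}_\beta\,.
\end{aligned}
\end{equation}
A typical loss is $\sum_{t=0}^T(\alpha_t|g_t|^2+\gamma_tf(x_t))$ with non-negative weights, but our proofs do not depend on its form. We call $\pib$ \emph{feasible} if it satisfies the constraints of \eqref{eq:constrained}.

\section{Main Results}

We first remove the convergence constraint from \eqref{eq:constrained}, and then treat algorithms that see one component of the gradient at a time. All proofs are in the Appendix.

\subsection{Characterizing all square-sum convergent algorithms}

The only estimate we need concerns a single, arbitrary step.

\begin{lemma}
\label{le:step}
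Let $f\in\mathcal{S}_\beta$ and $0<\eta\le\beta^{-1}$. For all $x,u\in\R^d$,
\begin{equation}
\label{eq:step}
\eta^2|\nabla f(x)|^2\le|u+\eta\nabla f(x)|^2+2\eta\big(f(x)-f(x+u)\big)\,.
\end{equation}
\end{lemma}

Define the \emph{residual} of a sequence $\xb$ as
\[
\rb=\ub+\eta\gb\,.
\]
It records how far each step is from a gradient step. A sum of two sequences can be small merely because the two cancel. Since the last term of \eqref{eq:step} telescopes, cancellation between $\ub$ and $\eta\gb$ must be paid for by a decrease of $f$, and only a finite decrease is available.

\begin{lemma}
\label{le:test}
Let $f\in\mathcal{S}_\beta$ and $0<\eta\le\beta^{-1}$. For every sequence $\xb$,
\[
\rb\in\ell_2\quad\Longleftrightarrow\quad\ub\in\ell_2\ \text{ and }\ \gb\in\ell_2\,.
\]
\end{lemma}

For fixed $f$, a sequence is determined by its initial point and its residual. Taking the residual as the design variable gives the theorem of Martin and Furieri, here with the endpoint $\eta=\beta^{-1}$ included.

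\begin{theorem}[{\cite[Theorem~1]{mf}}]
\label{th:main}
Let $0<\eta\le\beta^{-1}$. Then \eqref{eq:constrained} is equivalent to
\begin{subequations}
\label{eq:free}
\begin{align}
\min_{\Vb_f\in\mathcal{L}_2,\ f\in\mathcal{S}_\beta}\quad&\mathbb{E}_{f\sim\mathcal{F},\,x_0\sim\mathcal{X}_0}\left[\mathtt{MetaLoss}(f,\xb)\right]\\
\text{subject to}\quad&x_{t+1}=x_t-\eta\nabla f(x_t)+v_t\,,\qquad\vb=\Vb_f(\deltab)\,.\label{eq:enhanced}
\end{align}
\end{subequations}
More precisely, \eqref{eq:enhanced} is a feasible rule for every family $(\Vb_f)$ in $\mathcal{L}_2$. Conversely, for every feasible rule there is such a family for which \eqref{eq:enhanced} generates the same $\xb$, $\ub$ and $\gb$, for all $f$ and $x_0$.
\end{theorem}

\begin{remark}[Dependence on the objective]
The operator is written without the subscript $f$ in \cite{mf}. It does depend on $f$ there: \cite[Lemma~2]{mf} fixes $f$ before choosing the operator, and \cite[Eq.~(21)]{mf} defines it through $\nabla f$. Theorem~\ref{th:main} displays this dependence. A single operator shared by all objectives still gives a feasible rule, but Example~\ref{ex:dependence} shows that the equivalence is false under that restriction.
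\end{remark}

Larger stepsizes cost one more triangle inequality. This extension is not used in the proof of Theorem~\ref{th:main}.

\begin{corollary}
\label{co:range}
Let $f\in\mathcal{S}_\beta$, $0<\eta<2/\beta$ and $q=|1-\eta\beta|$. Every sequence $\xb$ satisfies
\begin{equation}
\label{eq:gain}
\norm{\gb}\le\frac{\beta\norm{\rb}+\sqrt{2\beta\,(f(x_0)-\inf f)}}{1-q}\,.
\end{equation}
Consequently, Lemma~\ref{le:test} and Theorem~\ref{th:main} hold for all $0<\eta<2/\beta$.
\end{corollary}

\subsection{The case of partial gradients}

When $f$ is a finite sum, a full pass through its components can be regarded as one step with a small residual. Lemma~\ref{le:step} therefore also yields the second theorem of \cite{mf}.

\begin{theorem}[{cf.\ \cite[Theorem~2]{mf}}]
\label{th:batch}
Let $f=\sum_{i=0}^{M-1}f_i$ be bounded below, with each $\nabla f_i$ being $\beta$-Lipschitz. Let $\eta_k>0$ satisfy $\sum_k\eta_k=\infty$ and $\sum_k\eta_k^3<\infty$. For $t=kM+i$ with $0\le i<M$, consider the update
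\begin{equation}
\label{eq:batch}
u_t=-\eta_k\big(\nabla f_i(x_t)+v_t\big)\,.
\end{equation}
Suppose that there are constants $A,B,C,D\ge0$ such that, for all $x$ and all $t=kM+i$,
\begin{equation}
\label{eq:growth}
|\nabla f_i(x)|\le A+B|\nabla f(x)|\,,\qquad|v_t|\le\eta_k\big(C+D|\nabla f(x_t)|\big)\,.
\end{equation}
Then the rule \eqref{eq:batch} belongs to $\Gamma(f)$.
\end{theorem}

The assumption in \cite{mf} is $\sum_k\eta_k^2<\infty$, which implies ours. The cubic condition is known when $\vb=0$ and every component is bounded below \cite[Proposition~3.3]{lmq}, and our estimate for one pass follows the pattern of \cite[Lemma~3.1]{lmq}. To go from $\liminf|g_t|=0$ to $g_t\to0$, the proofs in \cite{bt,lmq} argue by contradiction with excursions between two levels. We instead show that a cubed sequence has summable increments. This is a discrete form of the device in Tao's alternative to Barb\u{a}lat's lemma \cite{tao}.

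\section{Examples}

Scalar quadratics show the limits of Theorem~\ref{th:main} and Corollary~\ref{co:range}.

\begin{example}[One operator is not enough]
\label{ex:dependence}
Let $d=1$, $x_0=0$ and $\mathtt{MetaLoss}(f,\xb)=f(x_1)$. Let $\mathcal{F}$ be uniform on the two functions $f_\pm(x)=\frac\beta2(x\mp1)^2$. Gradient descent with stepsize $\beta^{-1}$ is feasible by Theorem~\ref{th:main} and reaches $x_1=\pm1$, so \eqref{eq:constrained} has value $0$.

Now fix any $0<\eta<\beta^{-1}$ and use one operator for both functions. Then $x_1=\pm\eta\beta+v_0$, with the same $v_0$ in both cases. The expected loss is
\[
\tfrac\beta2\big((1-\eta\beta)^2+v_0^2\big)\ge\tfrac\beta2(1-\eta\beta)^2>0\,.
\]
\end{example}

\begin{example}[The range and the gain are optimal]
Let $f(x)=\frac\beta2x^2$. If $\eta\ge2/\beta$ and $x_0\ne0$, the choice $\Vb_f=0$ gives $g_t=\beta(1-\eta\beta)^tx_0\not\to0$, so the conclusion of Theorem~\ref{th:main} fails.

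If $0<\eta<2/\beta$, write $1-\eta\beta=\sigma q$ with $\sigma\in\{-1,1\}$. Take $x_t=\sigma^t$ for $1\le t\le N$ and $x_t=0$ otherwise. Then
\[
f(x_0)=\inf f\,,\qquad\norm{\gb}^2=N\beta^2\,,\qquad\norm{\rb}^2=1+(N-1)(1-q)^2+q^2\,.
\]
Letting $N\to\infty$ shows that the coefficient $\beta/(1-q)$ of $\norm{\rb}$ in \eqref{eq:gain} cannot be lowered.
\end{example}

\section{Conclusion}

The parametrization of \cite{mf} is a change of variables from a trajectory to its residual. Its analytic content is the monotonicity of one scalar function along each step. The same fact gives the full range of stepsizes and supplies the descent estimate for partial gradients.

\section*{Appendix}

The first three proofs together form the whole proof of the main theorem.

\begin{proof}[Proof of Lemma~\ref{le:step}]
Let $\varphi(s)=2\eta f(x+su)-|su+\eta\nabla f(x)|^2$. For $s\ge0$,
\[
\varphi'(s)=2\eta\big(\nabla f(x+su)-\nabla f(x)\big)^{\!\top}u-2s|u|^2\le2s(\eta\beta-1)|u|^2\le0\,.
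\]
Hence $\varphi(1)\le\varphi(0)$, which is \eqref{eq:step}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:test}]
Summing \eqref{eq:step} at $(x_t,u_t)$ over $t<N$ gives
\begin{equation}
\label{eq:sum}
\eta^2\norm{\gb}_N^2\le\norm{\ub+\eta\gb}_N^2+2\eta\big(f(x_0)-\inf f\big)\,.
\end{equation}
Thus $\rb\in\ell_2$ implies $\gb\in\ell_2$, and then $\ub=\rb-\eta\gb\in\ell_2$. The converse holds because $\ell_2$ is a vector space.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The step in \eqref{eq:enhanced} at time $t$ depends only on $f$, $x_t$ and $x_0$, so it defines an update rule. Its residual is $\Vb_f(\deltab)\in\ell_2$, so the rule is feasible by Lemma~\ref{le:test}.

Conversely, let $\pib$ be feasible. For any input sequence $\mathbf{w}$, let $\Vb_f(\mathbf{w})$ be the residual of the trajectory of $\pib$ on $f$ started at $w_0$. This operator reads only $w_0$ and takes values in $\ell_2$, so $\Vb_f\in\mathcal{L}_2$. By the definition of the residual, the trajectory of $\pib$ from $x_0$ satisfies the recursion \eqref{eq:enhanced}, which has only one solution from $x_0$.

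The two problems thus minimize the same cost over the same set of maps $(f,x_0)\mapsto\xb$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:range}]
Inequality \eqref{eq:sum} holds for every sequence, so we may use it with $\beta^{-1}$ in place of $\eta$. Multiplying by $\beta^2$ and taking square roots gives
\[
\norm{\gb}_N\le\norm{\beta\ub+\gb}_N+\sqrt{2\beta\,(f(x_0)-\inf f)}\,.
\]
Since $\beta\ub+\gb=\beta\rb+(1-\eta\beta)\gb$, the first term on the right is at most $\beta\norm{\rb}_N+q\norm{\gb}_N$. As $q<1$, rearranging and letting $N\to\infty$ proves \eqref{eq:gain}. The two preceding proofs now apply with \eqref{eq:gain} in place of \eqref{eq:sum}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:batch}]
We have $f\in\mathcal{S}_L$ with $L=M\beta$, and $\eta_k\to0$. Set
\[
y_k=x_{kM}\,,\qquad a_k=|\nabla f(y_k)|\,,\qquad s_k=\sum\nolimits_{i=0}^{M-1}|u_{kM+i}|\,.
\]
We write $\lesssim$ for an inequality that holds for all large $k$, up to a factor independent of $k$. For $kM\le t<(k+1)M$,
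\begin{equation}
\label{eq:within}
|u_t|\le s_k\,,\qquad|x_t-y_k|\le s_k\,,\qquad|g_t|\le a_k+Ls_k\,.
\end{equation}
Hence \eqref{eq:batch} and \eqref{eq:growth} give $s_k\lesssim\eta_k(1+a_k+s_k)$. Since $\eta_k\to0$, the last term can be absorbed on the left. Using \eqref{eq:growth} once more, we obtain
\begin{equation}
\label{eq:length}
s_k\lesssim\eta_k(1+a_k)\,,\qquad|v_{kM+i}|\lesssim\eta_k(1+a_k)\quad(0\le i<M)\,.
\end{equation}
The residual of the $k$-th pass is
\[
y_{k+1}-y_k+\eta_k\nabla f(y_k)=\eta_k\sum\nolimits_{i=0}^{M-1}\big(\nabla f_i(y_k)-\nabla f_i(x_{kM+i})-v_{kM+i}\big)\,,
\]
and its norm is $\lesssim\eta_k^2(1+a_k)$ by \eqref{eq:within} and \eqref{eq:length}. Once $\eta_k\le L^{-1}$, apply Lemma~\ref{le:step} to the step from $y_k$ to $y_{k+1}$ and divide by $\eta_k$. For some constant $c$ and all large $k$,
\[
\eta_ka_k^2\le c\,\eta_k^3(1+a_k^2)+2\big(f(y_k)-f(y_{k+1})\big)\,.
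\]
Eventually $c\eta_k^2\le\frac12$, so summation yields $\sum_k\eta_ka_k^2<\infty$. As $\sum_k\eta_k=\infty$, it follows that $\liminf a_k=0$.

Finally, let $b_k=a_k/(1+a_k)\le a_k$. Since $|a_{k+1}-a_k|\le Ls_k$, we have $|b_{k+1}-b_k|\le Ls_k/(1+a_k)\lesssim\eta_k$. Therefore
\[
|b_{k+1}^3-b_k^3|\le3\max(b_k,b_{k+1})^2\,|b_{k+1}-b_k|\lesssim\eta_ka_k^2+\eta_k^3\,.
\]
The right-hand side is summable, so $b_k^3$ converges, and its limit is $0$ because $\liminf a_k=0$. Thus $a_k\to0$. Then $s_k\to0$ by \eqref{eq:length}, and \eqref{eq:within} gives $u_t\to0$ and $g_t\to0$.
\end{proof}

\end{document}
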